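# SharpSMAC: Simultaneous Mapping and Clustering at the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give sharp exact recovery conditions for *simultaneous mapping and clustering* (SMAC) in the model of Bajaj et al. (2018). There are $n$ objects with $m$ points each, in $k$ clusters. Each pair is matched with probability $t$, and its map is clean with probability $p$ inside a cluster and $q$ across clusters. The known guarantee requires $(p-q)^2nt\gtrsim k^2\log n$. We show that the true threshold has order $k(p+1/m)(1-q)\log n$, and we give an explicit divergence $D$ such that recovery is impossible in the worst case when $D\le(1-\epsilon)\log n$. A polynomial-time algorithm succeeds when $D\ge(1+\epsilon)\log n$, under two spectral conditions that contain no logarithm. It knows neither $k,p,q,t$ nor the law of the corrupted maps. Both $k$ and $m$ may grow polynomially with $n$.

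## 1. Introduction

Correspondences between shapes or images are usually computed one pair at a time, and many of them come out wrong. A collection offers a remedy, because correct maps compose consistently along cycles. If the collection mixes several categories, the categories and the maps must be inferred together.

Bajaj et al. (2018) formalized this task. Their main theorem states that a spectral method, PermSMAC, recovers the clusters and all intra-cluster maps if

$$p-q\ \ge\ c\,k\sqrt{\frac{\log n}{nt}}\tag{1}$$

for an unspecified constant $c$. In this paper we find the condition that actually governs the problem. In the terms of (1), our algorithm needs only

$$p-q\ \ge\ \frac{\max\{(2+\epsilon)\sqrt{k\log n},\ Ck\}}{\sqrt{nt}},\tag{2}$$

and the constant $2$ is optimal. The full result is stronger than (2), since it also captures the benefit of having many points per object.

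### 1.1. Motivating Example

Take two clusters, a complete observation graph, $m=n$, and $q=K/\sqrt n$ for a large constant $K$. Condition (1) asks for a gap of order $n^{-1/2}\sqrt{\log n}$, so it forces $p/q\to\infty$. Our results place the threshold at

$$p-q=\sqrt{8q\log n/n}\ \asymp\ n^{-3/4}\sqrt{\log n}.$$

Recovery takes polynomial time at $1+\epsilon$ times this gap and is impossible in the worst case at $1-\epsilon$ times it.

The gain has a simple source. Once the objects are aligned, a corrupted map matches a given pair of points with probability only $1/m$. Most corrupted maps can then be recognized, and they stop adding noise to the clustering problem.

### 1.2. Approach Overview

Our algorithm first builds a rough *seed* from eigenvectors and then decides each object by local tests. There are three difficulties.

- When $km$ grows, a small average error does not exclude the loss of an entire cluster. We round under a spectral-norm constraint, which controls every cluster separately.
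- The eigenvalues that carry the clusters may be buried in the noise. We then align the objects first and cluster a second matrix of smaller variance.
- The law of the corruption is unknown, and likelihood ratios can be unbounded. We test one point at a time, because the image of a single point has a known law, and we use tests that tolerate errors in Hellinger distance.

### 1.3. Related Works

For a homogeneous collection, convex and spectral methods were developed in (Huang & Guibas, 2013; Pachauri et al., 2013; Ling, 2020), and information limits in (Chen et al., 2016). Chen & Candès (2018) treat cyclic shifts, and Nguyen & Zhang (2023) obtain optimal rates under Gaussian noise. Closest to our noise model, Huroyan & Lerman (2026) prove exact recovery for one cluster when $m=o(ntp^2)$ and $\min\{mntp^2,ntp\}\ge C\log n$, with $C$ unspecified. We allow many clusters, do not need their upper bound on $m$, and obtain the sharp constant.

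Later work on the joint problem (Fan et al., 2021; Chen et al., 2022; Fan & Zhao, 2024) studies a different model. There the graph is a block model, intra-cluster maps are exact, and inter-cluster maps are pure noise. Fan & Zhao find its sharp threshold for two clusters and a fixed finite group, using maximum likelihood.

If $k$ and $m$ are fixed and the corruption is uniform on a group, SMAC is essentially a labeled block model with finitely many classes. Our $D$ then corresponds to the divergence of (Abbe & Sandon, 2015; Yun & Proutiere, 2016), so under their regularity assumptions the location of the threshold is not new. Those results do not cover growing $k$ or $m$, or unknown corruption laws that vary between edges. For ordinary block models with growing $k$, order-level conditions analogous to ours are due to Chen & Xu (2016).

We borrow several techniques. Initialization followed by local refinement is standard (Abbe & Sandon, 2015; Gao et al., 2017). The tests are those of Birgé (2013). The linear constraints in our rounding come from convex relaxations of clustering. The lower bound combines arguments of Abbe et al. (2016) and Zhang & Zhou (2016).

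### 1.4. Mathematical Notation

We identify a permutation matrix with a bijection of $[m]=\{1,\dots,m\}$. The spectral norm is $\|\cdot\|$, and $\mathbf 1_T$ is the indicator vector of $T$. For probability vectors, $h^2(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$. For numbers in $[0,1]$, $h$ refers to the corresponding Bernoulli laws. The law $\nu_\alpha^y$ on $[m]$ has mass $\alpha$ at $y$ and is uniform elsewhere. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

## 2. Algorithm

The input is a graph $\mathcal G$ on objects $S_1,\dots,S_n$. Each edge carries a permutation $X^{in}_{ij}=(X^{in}_{ji})^T$ from the points of $S_j$ to those of $S_i$. The true maps are $P_iP_j^T$, and the true clusters $c_1,\dots,c_k$ have size $n_0=n/k$.

Let $V=[n]\times[m]$ be the set of all points. It splits into $m$ *tracks* $\{(i,P_ix):i\in[n]\}$, and further into $km$ *cells* $\{(i,P_ix):i\in c_s\}$. The algorithm uses small constants $\theta$, $\delta$ and $\gamma=\delta^4$, fixed in Section A.

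> **Algorithm 1** SharpSMAC
>
> **Input:** $\mathcal G$ and the maps $X_{ij}^{in}$. **Output:** clusters and intra-cluster maps.
>
> **Step 0.** Color all pairs of objects independently. Colors 1–4 have probability $\theta$ each, and color 5 has probability $1-4\theta$. Give each pair of color 2 to a random endpoint.
>
> **Step 1.** From colors 1–3, compute a *seed*: clusters $\hat c_s$ of size $n_0$, and a point $u_j(x)$ of $S_j$ for all $j\in[n]$, $x\in[m]$.
>
> **Step 2.** From colors 4–5, decide the points and the cluster of each object.

### 2.1. Step I: Compute a seed.

Two subroutines partition a ground set $\Omega$ into sets of size $r$.

**Select**$(\mathcal R,\beta)$ takes a family $\mathcal R$ of $r$-sets and picks a maximal subfamily with pairwise intersections at most $r/2$. By bipartite matching, it shrinks these sets to disjoint sets of size $\lceil(1-\beta)r\rceil$. It then refills them arbitrarily to a partition into $r$-sets.

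**Round**$(\hat\Pi,r)$ takes a projector $\hat\Pi$. For $\Omega=V$, put $L=I_n\otimes(I_m-\frac1m\mathbf{11}^T)$ and $\kappa=1-\frac1m$. For $\Omega=[n]$, put $L=I_n-\frac1n\mathbf{11}^T$ and $\kappa=1-\frac1k$. By convex programming, it finds

$$W\in[0,1]^{\Omega\times\Omega},\qquad W\mathbf 1=r\mathbf 1,\qquad\|\hat\Pi-LW/r\|\le2\gamma.\tag{3}$$

Each row of $W$ proposes the set $R$ of positions of its $r$ largest entries. The proposals with $\mathbf 1_R^T\hat\Pi\mathbf 1_R\ge(\kappa-49\gamma)r$ are passed to Select with $\beta=100\gamma$.

**Step 1.1.** Form the matrix $X$ with blocks $X_{ij}^{in}-\frac1m\mathbf{11}^T$ on edges of color 1 and zero blocks elsewhere. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues.

**Step 1.2 (cells; run if $\sigma_m\ge\delta\sigma_1$).** Let $\hat\Pi$ be the spectral projector for the eigenvalues above $\sigma_m/2$, and set $k=\operatorname{rank}\hat\Pi/(m-1)$. Estimate the cells by Round$(\hat\Pi,n_0)$. For each estimated cell, take the set of objects it meets and pad it to size $n_0$. Select with $\beta=200\gamma$ turns these sets into clusters $\hat c_s$.

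Attach each estimated cell to the cluster that holds most of its points, and number the cells of $\hat c_s$ by $x\in[m]$. For $j\in\hat c_s$, let $u_j(x)$ be a point of $S_j$ in cell $x$ (arbitrary if there is none).

**Step 1.3 (tracks; run if $\sigma_m\le(1-\delta)\sigma_1$).** Estimate the tracks by Round$(\hat\Pi,n)$, where $\hat\Pi$ now projects onto the top $m-1$ eigenvectors. Let $u_j^0(x)$ be a point of $S_j$ in the $x$-th estimated track (arbitrary if there is none).

Set or overwrite $u_i(x)$ as the most frequent value of $X_{ij}^{in}u^0_j(x)$ over the edges of color 2 given to $i$. If Step 1.2 was run, omit those $j$ in the estimated cluster of $i$.

From now on, an edge $(i,j)$ *agrees* if $X_{ij}^{in}u_j(1)=u_i(1)$.

**Step 1.4 (clusters; run if Step 1.2 was skipped).** Put $B_{ij}=1\{(i,j)\text{ agrees}\}-\bar\alpha$ on edges of color 3 and $B_{ij}=0$ elsewhere, with $\bar\alpha$ chosen so that $\mathbf 1^TB\mathbf 1=0$. Let $\hat\Pi$ be the spectral projector for the eigenvalues of $B$ above half the largest. Set $k=1+\operatorname{rank}\hat\Pi$, and obtain the $\hat c_s$ from Round$(\hat\Pi,n_0)$.

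### 2.2. Step II: Refine by robust tests.

Let $\hat a$ and $\hat b$ be the fractions of agreeing edges of color 4 inside and across the seed clusters.

Fix $i$ and $x$. Each edge $(i,j)$ of color 5 casts the *vote* $X_{ij}^{in}u_j(x)$. The *hypothesis* $(s,y)\in[k]\times[m]$ predicts that this vote has law $\hat Q_j=\nu^y_{\hat a}$ if $j\in\hat c_s$, and $\hat Q_j=\nu^y_{\hat b}$ otherwise. With $0/0=1$, define

$$\phi_{Q,Q'}=\frac{(1-\theta)\sqrt{Q'}+\theta\sqrt Q}{(1-\theta)\sqrt Q+\theta\sqrt{Q'}}.$$

A hypothesis with predictions $\hat Q_j$ *beats* one with predictions $\hat Q'_j$ if the product of the $\phi_{\hat Q_j,\hat Q_j'}$, evaluated at the votes, is less than $1$. Two hypotheses cannot beat each other.

**Step 2.1.** If $m$ is at least the average degree of $\mathcal G$, let $\hat y_i(x)$ be the most frequent vote. Otherwise let $\hat y_i(x)$ be the value $y$ for which some $(s,y)$ beats every $(s',y')$ with $y'\neq y$. There is at most one such value.

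**Step 2.2.** With $x=1$ and $y=\hat y_i(1)$, assign $i$ to the cluster $s$ for which $(s,y)$ beats every other $(s',y)$. Inside each cluster, output the maps $\hat y_i\circ\hat y_j^{-1}$.

The number of arithmetic operations is polynomial in $n$ and $m$. Inter-cluster maps can afterwards be computed by Step II of (Bajaj et al., 2018), which needs only the correct clusters and intra-cluster maps.

## 3. Analysis

Section 3.1 fixes the model and Section 3.2 states the recovery conditions. The proofs are in the supplemental material.

### 3.1. Model for Analysis

**Map model.** Let $0\le q<p\le1$. Put $\eta_{ij}=p$ inside clusters and $\eta_{ij}=q$ across them. Independently on each edge,

$$X^{in}_{ij}=\begin{cases}P_iP_j^T&\text{with probability }\eta_{ij}\quad(\text{a clean edge}),\\ U_{ij}&\text{otherwise.}\end{cases}$$

As in (Bajaj et al., 2018), the random permutation $U_{ij}$ need only satisfy $E[U_{ij}]=\frac1m\mathbf{11}^T$. Its law may differ from edge to edge.

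**Model for the observation graph and clusters.** The graph is Erdős–Rényi $G(n,t)$, and there are $k\ge2$ clusters of size $n_0$. All parameters may depend on $n$. Throughout we assume, for a fixed $A$,

$$k=o(n/\log n),\qquad 2\le m\le n^A.$$

The earlier theorem lies within this range: (1) forces $k\lesssim\sqrt n$, and the failure probability in its proof contains the term $m/n^{O(1)}$. *Exact recovery* means finding the partition and all intra-cluster maps.

### 3.2. Map and Cluster Recovery

Write

$$d=nt,\quad\lambda=\frac{p-q}k,\quad\bar p=q+\lambda,\quad a=p+\frac{1-p}m,\quad b=q+\frac{1-q}m,$$

$$H=1-\sqrt{ab}-\sqrt{(1-a)(1-b)},\qquad H_\eta=\Big(\sqrt{\eta+\tfrac{1-\eta}m}-\sqrt{\tfrac{1-\eta}m}\Big)^2.$$

Recovery depends on two kinds of separation.

- **Local separation.** One object can be given the wrong cluster or the wrong map. The corresponding exponents are
$$D_{\rm cl}=2n_0tH,\qquad D_{\rm map}=n_0t\big(H_p+(k-1)H_q\big),\qquad D=\min(D_{\rm cl},D_{\rm map}).$$
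- **Spectral separation.** The leading eigenvalues of $X$ and of $B$ stand out from the noise when, respectively,
$$d\bar p^{\,2}\ge C,\qquad d\lambda^2\ge C(\bar p+1/m)(1-q).\tag{4}$$

**Theorem 3.1. (Intra-Cluster Map and Cluster Recovery)** *For every $\epsilon>0$ there is $C=C(\epsilon,A)$ with the following property. If (4) holds and $D\ge(1+\epsilon)\log n$, then SharpSMAC achieves exact recovery w.h.p.*

Let $D^{(M)}$ denote $D$ with $m$ replaced by $M$.

**Theorem 3.2. (Converse)** *Let the $U_{ij}$ be uniform on a transitive permutation group $\Gamma$ of order $M$. If $D^{(M)}\le(1-\epsilon)\log n$, then every estimator has success probability $o(1)$ for some choice of the clusters and of the $P_i\in\Gamma$.*

Cyclic shifts give $M=m$. So the condition on $D$ in Theorem 3.1 is sharp, and under (4) cyclic shifts are a least favorable corruption. If running time is ignored, (4) can be dropped.

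**Theorem 3.3.** *For every $\epsilon>0$ there is $C=C(\epsilon,A)$ with the following property. If $D\ge(1+\epsilon)\log n+C\log(km)$, then an estimator that knows $k,p,q,t$ achieves exact recovery w.h.p.*

**Corollary 3.4.** *(i) Condition (2), with $C=C(\epsilon,A)$, suffices for SharpSMAC, and its constant $2$ cannot be lowered for any estimator. (ii) The worst-case statistical threshold is*
$$(p-q)^2nt\asymp k(p+1/m)(1-q)\log n,$$
*with constants depending only on $A$. If $km=n^{o(1)}$, it is exactly $D=\log n$.*

**Remark 1.** Condition (1) with any $c>\sqrt2$ implies (2) for large $n$ and a suitable $\epsilon$. Thus Theorem 3.1 covers the whole range of the earlier guarantee.

**Remark 2.** Up to its constant, the second condition in (4) is the Kesten–Stigum condition for the agreement pattern. A block model with edge probabilities $a>b$ becomes an instance of SMAC with $t=1$ if we label edges by the identity and non-edges by random nonzero shifts. Removing this condition would therefore give an efficient algorithm below the Kesten–Stigum bound for block models. We do not prove that either part of (4) is necessary for polynomial time.

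## 4. Uniform Corruption

If the corrupted maps are uniform over all permutations, $m$ can be replaced by $m!$ at polynomial cost.

**Corollary 4.1.** *Let the $U_{ij}$ be uniform permutations. If $D^{(m!)}\ge(1+\epsilon)\log n$ and (4) holds with $1/m!$ in place of $1/m$ and a suitable $C(\epsilon,A)$, then exact recovery is possible w.h.p. in polynomial time. If $D^{(m!)}\le(1-\epsilon)\log n$, it is impossible.*

*Proof.* The second claim is Theorem 3.2. For the first, let $\ell$ be minimal with $M=m(m-1)\cdots(m-\ell+1)\ge\min(n^2,m!)$, so that $M\le n^{A+2}$. Let each map act on $\ell$-tuples of distinct points. This action is faithful and transitive, so it gives an instance of our model with $M$ points, to which we apply Theorem 3.1.

If $M=m!$, its hypotheses hold by assumption. Otherwise $M\ge n^2$. Passing from $m!$ to $M$ then changes each square root in $H_p$, $H_q$ and $2H=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$ by at most $1/n$. Hence $\sqrt D$ changes by $O(\sqrt d/n)=o(1)$. Also $1/M\le n^{-1/2}\le\bar p$, so (4) changes by at most a factor $2$. ∎

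## 5. Conclusions

We have found the order of the exact recovery threshold of SMAC throughout the model of Section 3.1. Its constant is determined whenever (4) holds or $km=n^{o(1)}$, and under (4) it is attained in polynomial time without knowledge of the parameters. The constant remains open when $km$ is a power of $n$ and (4) fails. So do the exact computational threshold and the case of partial maps.

---

# Supplemental Material

## A. Organization of the Supplemental Material

Section B collects deterministic tools. Section C analyzes the steps of the algorithm under the noise model. Section D proves the results of Section 3.

**Constants.** Choose $\theta\in(0,1/20)$ with $(1-10\theta-\theta\log\frac1\theta)(1+\epsilon)>1$. Next choose $\delta$ small in terms of $\theta$ and $A$, and then choose $C$ large. Implied constants and $c>0$ may depend on $\theta$ and $A$, but never on $\delta$ or $C$. We write $o_C(1)$ for a quantity that becomes arbitrarily small when $C$, and then $n$, are large.

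**Notation.** The contrast is *weak* if $p-q\le\delta q$. Put

$$\omega=\frac{dq^2}{\bar p+1/m},\qquad a_{ij}=\eta_{ij}+\frac{1-\eta_{ij}}m,\qquad\bar a=b+\frac{a-b}k=\bar p+\frac{1-\bar p}m.$$

We use the corruption laws only through the following fact. For a fixed point $u$ of $S_j$, given that $(i,j)$ is an edge,

$$X_{ij}^{in}u\sim\nu_{a_{ij}}^{P_iP_j^Tu}.\tag{5}$$

Note that $H=h^2(\nu_a^y,\nu_b^y)$. For $y\ne y'$, also $H_p=h^2(\nu_a^y,\nu_a^{y'})$ and $H_q=h^2(\nu_b^y,\nu_b^{y'})$. Recall that $h$ is a metric and that $h^2$ is jointly convex, subadditive over products, and non-increasing under maps. It satisfies $\frac12\mathrm{TV}^2\le h^2\le\mathrm{TV}$.

## B. Rounding and Testing in the Deterministic Setting

### B.1. Key Lemmas

**Lemma B.1. (Comparing the exponents.)**

- (a) $D\asymp D_{\rm cl}\asymp \dfrac{n_0t(p-q)^2}{(p+1/m)(1-q)}$ and $D\ge n_0t(p-q)^2/4$.
- (b) $H_\eta\asymp\eta^2/(\eta+1/m)$, $H_p\le p$, $H_q\le(q/p)H_p$, and $H\lesssim H_p\lesssim H+H_q$.
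- (c) $d\bar p^2/(\bar p+1/m)\lesssim D_{\rm map}\le d\bar p$ and $D_{\rm cl}\le2d\lambda$.
- (d) If the contrast is weak, then $D\lesssim\delta\omega$. Otherwise $1-q\ge\delta/2$ and $H_p\lesssim H/\delta^2$.
- (e) If (4) holds with $C\ge1$, then $k\lesssim D+D^3$.

Fix a partition of $\Omega$ into *classes* of size $r$. An $r$-set $R$ is *$\beta$-close* to a class $T$ if $|R\cap T|\ge(1-\beta)r$. A partition into $r$-sets is *$\beta$-accurate* if its sets are $\beta$-close to distinct classes.

**Lemma B.2. (Selection.)** *Let $\beta<1/4$. Suppose every member of $\mathcal R$ is $\beta$-close to a class, and every class has such a member. Then Select$(\mathcal R,\beta)$ is $2\beta$-accurate.*

**Lemma B.3. (Rounding.)** *Let the classes be the cells, the tracks or the clusters, and let $Z$ be the 0/1 matrix of pairs in the same class. If $\|\hat\Pi-LZ/r\|\le\gamma$, then Round$(\hat\Pi,r)$ is $200\gamma$-accurate.*

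**Lemma B.4. (Robust test; cf. Birgé, 2013.)** *For probability vectors $\mu,Q,Q'$,*
$$E_\mu[\phi_{Q,Q'}]\le1-(1-2\theta)\big(h^2(Q,Q')-2h^2(\mu,Q)/\theta\big).$$

### B.2. Proof of Lemma B.1

We have $a-b=(p-q)(1-1/m)$, $1-b=(1-q)(1-1/m)$ and $a\asymp p+1/m$. The identity $(\sqrt u-\sqrt v)^2=(u-v)^2/(\sqrt u+\sqrt v)^2$ gives the order of $H_\eta$, and also

$$H\asymp(a-b)^2\Big(\frac1a+\frac1{1-b}\Big)\asymp\frac{(p-q)^2}{(p+1/m)(1-q)}.$$

Since $(p-q)/(1-q)\le p$, we get $H\lesssim H_p$, hence $D\asymp D_{\rm cl}$. The triangle inequality gives $\sqrt{H_p}\le2\sqrt H+\sqrt{H_q}$. Comparison with total variation gives $(p-q)^2/8\le H\le p-q$ and $H_p\ge p^2/2$.

The function $\eta\mapsto H_\eta$ is convex, with $H_0=0$ and $H_1=1$. Hence $H_\eta\le\eta$, $H_q\le(q/p)H_p$, and $dH_{\bar p}\le D_{\rm map}\le d\bar p$. This proves (a)–(c).

For (d), weak contrast gives $(p-q)^2/(1-q)\le p(p-q)\le2\delta q^2$, and (a) applies. Otherwise $1-q\ge p-q>\delta q$, so $1-q\ge\delta/2$ and $p-q\ge\delta p/2$.

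For (e), part (a) and (4) give $D\gtrsim k(\bar p+1/m)/(p+1/m)$. If $p\le2(q+1/m)$, this yields $D\gtrsim k$. Otherwise it yields $D\gtrsim k\bar p/p$, while (a) gives $D\gtrsim dp/k$. Then $D^3\gtrsim kd\bar p^2/p\ge k$. ∎

### B.3. Proof of Lemma B.2

Two members close to the same class share more than $r/2$ elements, and two members close to different classes share fewer. So the maximal subfamily has exactly one set $R_T$ for each class $T$. The disjoint sets $R_T\cap T$ show that the matching problem is feasible. Each shrunken set has at least $(1-\beta)r$ elements, and at most $\beta r$ of them lie outside $T$. ∎

### B.4. Proof of Lemma B.3

In all three cases, $L\mathbf 1_T$ equals $\kappa\ge1/2$ on $T$ and lies in $[-1,0]$ elsewhere. So the entries of $LZ$ equal $\kappa$ on pairs in one class and lie in $[-1,0]$ otherwise.

The matrix $Z$ satisfies (3) with slack $\gamma$. For any solution $W$ and any class $T$, nonnegativity of $W$ gives

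$$\kappa\,\mathbf 1_T^TW\mathbf 1_T\ \ge\ \mathbf 1_T^TLW\mathbf 1_T\ \ge\ \mathbf 1_T^TLZ\mathbf 1_T-3\gamma r^2=(\kappa-3\gamma)r^2.$$

Hence some row puts mass at least $(1-6\gamma)r$ on $T$, and at least as much on its proposal $R$. The row has total mass $r$ and entries at most $1$, so $|R\cap T|\ge(1-12\gamma)r$. It follows that $\mathbf 1_R^TLZ\mathbf 1_R\ge(\kappa-48\gamma)r^2$, and $R$ is passed on.

Conversely, any set $R$ that is passed on satisfies

$$\kappa r\max_T|R\cap T|\ \ge\ \kappa\sum_T|R\cap T|^2\ \ge\ \mathbf 1_R^TLZ\mathbf 1_R\ \ge\ (\kappa-50\gamma)r^2.$$

So it is $100\gamma$-close to a class, and Lemma B.2 applies. ∎

### B.5. Proof of Lemma B.4

Put $f=\sqrt{Q'}-\sqrt Q$, $g=\sqrt\mu-\sqrt Q$ and $w=\sqrt Q+\theta f$. Then $\phi-1=(1-2\theta)f/w$ and $f/w\le1/\theta$. Where $w=0$, also $f=0$, and we read $f/w=0$. Using $\mu=(w+g-\theta f)^2$ and $\langle f,\sqrt Q\rangle=-\|f\|^2/2$,

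$$\sum\mu\frac fw\le\langle f,w\rangle+2\langle f,g-\theta f\rangle+\frac{\|g-\theta f\|^2}\theta=-\frac{\|f\|^2}2+\frac{\|g\|^2}\theta.\qquad∎$$

## C. Seeds and Tests in the Randomized Noise Model

In this section $D\ge(1+\epsilon)\log n$. By Lemma B.1(c), $d\ge d\bar p\ge(1+\epsilon)\log n$ and $d\lambda\ge\frac12\log n$.

Since $n_0/\log n\to\infty$, Chernoff bounds show that w.h.p. the coloring is *typical*. This means that, for every $i$ and $s$, among the pairs $(i,j)$ with $j\in c_s$:

- at least $(1-5\theta)n_0$ have color 5;
- at least $\theta n_0/3$ have color 4;
- at least $\theta n_0/3$ have color 2 and are given to $i$.

Given the coloring, observations of different colors are independent. Lemmas C.2, C.4 and C.5 are conditional on a typical coloring and on the observations of the colors already used.

### C.1. Key Lemmas

A seed is *good* if, after relabeling its clusters, there are permutations $\pi_1,\dots,\pi_k$ of $[m]$ with the following properties.

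- **(G1)** For all $s$ and $x$, all but $\delta^3n_0$ objects $j\in c_s$ satisfy $j\in\hat c_s$ and $u_j(x)=P_j\pi_s(x)$. We call such objects *regular* for $x$.
- **(G2)** Either all $\pi_s$ coincide, or $kH_q\le3\delta H_p$.
- **(G3)** If the contrast is weak, then all $\pi_s$ coincide and $u_j(x)=P_j\pi_1(x)$ for all $j$ and $x$.

For $i\in c_s$, the *true hypothesis* for $(i,x)$ is $(s,y)$ with $y=P_i\pi_s(x)$.

**Lemma C.1. (Noise norm.)** *Let $N$ be a symmetric matrix of $n\times n$ blocks of size $m'\ge1$, with zero diagonal blocks and independent centered blocks above the diagonal. If $\|N_{ij}\|\le2$ and $\max_i\sum_jE\|N_{ij}\|^2\le v$, then w.h.p. $\|N\|\lesssim\sqrt{v+\log(nm')}$.*

**Lemma C.2. (Voting.)** *Let $q\ge\delta\bar p/2$. Suppose the estimated tracks are $O(\gamma)$-accurate, with the $x$-th one close to track $\pi(x)$. If Step 1.2 was run, suppose its clusters are $O(\gamma)$-accurate. Call $i$ eligible if $\lambda\le3\delta q$ or if Step 1.2 placed $i$ correctly.*

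*Then for each $x$ the errors $\{u_i(x)\ne P_i\pi(x)\}$ in Step 1.3 are independent over $i$. For eligible $i$ they have probability at most $\rho=2\min(m,d)e^{-c\omega}$. Moreover, w.h.p.:*

- *(a) for all $s$ and $x$, at most $(\rho+o(1))n_0$ eligible objects of $c_s$ err;*
- *(b) if the contrast is weak, no object errs.*

**Lemma C.3. (Seed.)** *Under (4), Step I returns the correct $k$ and a good seed w.h.p.*

**Lemma C.4. (Tests.)** *Given a good seed, the following holds w.h.p. over color 4. For all $i,x$ and each false hypothesis $(s',y')$, the true hypothesis $(s,y)$ fails to beat it with conditional probability at most $e^{-(1-9\theta)\Delta}$. Here $\Delta=D_{\rm cl}$ if $y'=y$, and $\Delta\ge\max(D,D_{\rm map}/4)$ otherwise.*

**Lemma C.5. (Many points.)** *Given a good seed, if $m\ge d/2$, then w.h.p. the most frequent vote is the true value $y$ for all $i$ and $x$.*

### C.2. Proof of Lemma C.1

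We use Corollary 3.12 of Bandeira & van Handel (2016) in the following form. Let $Y$ be a symmetric $n\times n$ matrix with independent, symmetrically distributed entries, $|Y_{ij}|\le2$ and $\max_i\sum_jEY_{ij}^2\le v$. Then $\Pr[\|Y\|\ge3\sqrt v+z]\le ne^{-cz^2}$ for all $z\ge0$, with $c$ absolute.

We reduce to this scalar case by comparing moments, as in (Chen & Candès, 2018). Take independent signs $\xi_{ij}=\xi_{ji}$, and set $\tilde N_{ij}=\xi_{ij}N_{ij}$ and $Y_{ij}=\xi_{ij}\|N_{ij}\|$. Only closed walks that use each pair an even number of times contribute to $E\operatorname{tr}\tilde N^{2\ell}$. The trace along such a walk is at most $m'$ times the product of the norms. By symmetrization,

$$E\|N\|^{2\ell}\le4^\ell E\operatorname{tr}\tilde N^{2\ell}\le4^\ell m'E\operatorname{tr}Y^{2\ell}\le4^\ell nm'E\|Y\|^{2\ell}.$$

For $\ell=\lceil\log(nm')\rceil$, integrating the tail bound gives $(E\|N\|^{2\ell})^{1/2\ell}\lesssim\sqrt{v+\ell}$. Markov's inequality finishes the proof. ∎

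### C.3. Proof of Lemma C.2

Independence holds because each pair is given to one endpoint. Fix $x$ and an eligible $i$. Put $y=P_i\pi(x)$, and let $N_z$ count the occurrences of the value $z$. Call $j$ a *voter* if the pair $(i,j)$ would be counted whenever it is an edge.

Only $O(\gamma)n$ objects have an incorrect $u_j^0(x)$. So at least $(k-1)\theta n_0/3-O(\gamma)n\ge\theta n/7$ voters are correct. By (5), each of them adds at least $tq$ to $EN_y-EN_z$, for every $z\neq y$.

An incorrect voter subtracts at most $t\eta_{ij}$. The total loss is therefore at most $O(\gamma)qd$ plus $t(p-q)$ times the number of voters in the true cluster of $i$. By eligibility, the last term is at most $d\lambda\le3\delta qd$, or at most $O(\gamma)d\lambda\lesssim(\gamma/\delta)qd$. Hence

$$EN_y-EN_z\ge\theta qd/8.$$

Let $\tau=EN_y-\theta qd/16>0$. Every count has mean at most $d(\bar p+1/m)$, and $qd\to\infty$. Bernstein's inequality bounds both $\Pr[N_y\le\tau]$ and $\Pr[N_z\ge\tau-1]$ by $e^{-c\omega}$. Since $N_z$ is a sum of independent indicators, we also have

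$$\Pr[N_z\ge\tau]\le E[N_z;\,N_z\ge\tau]\le EN_z\cdot\Pr[N_z\ge\tau-1].$$

As $\sum_zEN_z\le d$, summing over $z$ gives error probability at most $(1+\min(m,d))e^{-c\omega}\le\rho$.

Claim (a) follows from Hoeffding's inequality and a union bound, since $\log(nkm)=o(n_0)$. Under weak contrast every object is eligible, and $\omega\gtrsim\delta^{-1}\log n$ by Lemma B.1(d). So $nm\rho\to0$ for small $\delta$, which gives (b). ∎

### C.4. Proof of Lemma C.3

**The spectrum of $X$.** Let $\Pi=LZ_{\rm cell}/n_0$ and $\Pi_0=LZ_{\rm track}/n$. These are orthogonal projectors of ranks $k(m-1)$ and $m-1$, and $\Pi_0\preceq\Pi$. Averaging over the coloring as well, $EX$ equals $\theta d(\lambda\Pi+q\Pi_0)$ up to diagonal blocks of norm at most $1$. Lemma C.1 and (4) give, w.h.p.,

$$\|X-\theta d(\lambda\Pi+q\Pi_0)\|\lesssim\sqrt d=o_C(1)\,d\bar p.$$

Thus $\sigma_m/\sigma_1=\lambda/\bar p+o_C(1)$.

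If Step 1.2 is run, then $\lambda\ge\delta\bar p/2$. If Step 1.3 is run, then $q\ge\delta\bar p/2$. By the Weyl and Davis–Kahan inequalities, the projector used in either step has the correct rank and is within $\gamma$ of $\Pi$ or $\Pi_0$, respectively. By Lemma B.3, the estimated cells or tracks are $200\gamma$-accurate.

**Step 1.2.** By Lemma B.2 the clusters are $400\gamma$-accurate, and so each estimated cell is attached to the right cluster. An object of $c_s$ can be irregular only if it is misclustered, or its true point is missing from the estimated cell, or that cell contains another of its points. This accounts for at most $800\gamma n_0$ objects, which gives (G1).

If Step 1.3 is skipped, then $q\le2\delta\bar p$, hence $q\le3\delta p/k$. Lemma B.1(b) gives (G2), and the contrast is not weak. So the seed is good.

**Step 1.3.** By (4), $\omega\gtrsim\delta^2\min(Cm,\sqrt{Cd})$. For large $C$ this gives $\min(m,d)\le\omega^2$ and then $\rho\le\omega^{-2}=o_C(1)$. With all $\pi_s=\pi$, Lemma C.2 yields (G2) and (G3). It also yields (G1) once the clusters are $O(\gamma)$-accurate, which we know if Step 1.2 was run.

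**Step 1.4.** Suppose Step 1.2 is skipped. Then $\lambda\le3\delta q$, so all objects are eligible. Let $F=\{i:u_i(1)\ne P_i\pi(1)\}$. Its size has mean and variance at most $n/\omega^2$. By Chebyshev's inequality and Lemma C.2, w.h.p.

$$|F|\le n/\omega,\qquad\max_s|F\cap c_s|=o_C(1)\,n_0.$$

Put $v=d(\bar p+1/m)(1-q)$. Then $d\bar a(1-\bar a)\le v$, and $\sqrt v\le d\lambda/\sqrt C$ by (4). If $F\ne\emptyset$, the contrast is not weak, so Lemma B.1(d) gives

$$d(\bar p+1/m)\le2v/\delta.\tag{6}$$

Let $\chi_{ij}$ indicate color 3, and let $\alpha_{ij}$ be the probability, given the seed points, that an edge $(i,j)$ of an unused color agrees. By (5), $\alpha_{ij}\in\{a_{ij},\,a_{ij}-\eta_{ij}\}$, and $\alpha_{ij}=a_{ij}$ when $i,j\notin F$. Define $B^0$ like $B$, with $\bar a$ in place of $\bar\alpha$. For $i\ne j$,

$$B^0_{ij}=\theta t(a_{ij}-\bar a)+t(\chi_{ij}-\theta)(a_{ij}-\bar a)+t\chi_{ij}(\alpha_{ij}-a_{ij})+N_{ij},$$

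where the $N_{ij}$ are independent and centered given the coloring and the seed points. We treat the four terms in turn.

1. Up to a diagonal of norm at most $1$, the first matrix is $B^*=\theta d\lambda(1-\frac1m)\,LZ_{\rm cluster}/n_0$. This is a multiple of a projector of rank $k-1$.
2. The second has row variances at most $d\bar a(1-\bar a)\le v$.
3. The third vanishes if $F=\emptyset$. Otherwise its entries are bounded in absolute value by $t\eta_{ij}(1\{i\in F\}+1\{j\in F\})$. By (6), its norm is at most
$$2tq\sqrt{|F|n}+2t(p-q)\max_s\sqrt{|F\cap c_s|n_0}\ \le\ 2\sqrt{2v/\delta}+o_C(1)\,d\lambda.$$
4. The fourth has row variances at most $t\sum_j(\alpha_{ij}(1-2\bar a)+\bar a^2)$. This is at most $v$ if $F=\emptyset$, and at most $2d\bar a\le4v/\delta$ otherwise.

Lemma C.1 and $d\lambda\gtrsim\log n$ now give $\|B^0-B^*\|=o_C(1)\,d\lambda$.

Finally, $B=B^0-(\bar\alpha-\bar a)G$, where $G$ is the adjacency matrix of the edges of color 3. W.h.p. $\|G\|\lesssim d$ and $\mathbf 1^TG\mathbf 1\gtrsim nd$. Since $\mathbf 1^TB\mathbf 1=\mathbf 1^TB^*\mathbf 1=0$, we have $|\bar\alpha-\bar a|\lesssim\|B^0-B^*\|/d$. Therefore $\|B-B^*\|=o_C(1)\,d\lambda$. By Weyl, Davis–Kahan and Lemma B.3, Step 1.4 finds $k$ and $200\gamma$-accurate clusters. ∎

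### C.5. Proof of Lemma C.4

Put $H_\circ=\min(H,\,H_q+H/k)$, so that $H_\circ\ge H/k$. By Lemma B.1(b),

$$n_0t(H+H_\circ)\lesssim D_{\rm cl},\qquad n_0t(H+kH_\circ)\lesssim D_{\rm map}.\tag{7}$$

By (G1), each true cluster and each seed cluster has at most $\delta^3n_0$ irregular members.

**Errors in the seed.** Fix $i\in c_s$ and $x$. Let $\mu_j$ be the actual law of the vote of $j$. Let $Q_j$ and $Q_j'$ be the predictions of $(s,y)$ and $(s',y')$, formed with the true $a,b$. Put $e_j=h^2(\mu_j,Q_j)$. Using (5), we make three observations.

1. Always $e_j\lesssim H/\delta^2$. Under weak contrast, (G3) gives $e_j\le H$. Otherwise $e_j\lesssim H+H_p$, and Lemma B.1(d) applies.
2. If $j\in c_s$ is regular, then $e_j=0$.
3. If $j\notin c_s\cup\hat c_s$, then $e_j\le H_q$, and so $e_j\lesssim H_\circ/\delta^2$. If $j$ is also regular, then $e_j\lesssim\delta H_\circ$. Indeed, $e_j=0$ when the $\pi_s$ coincide. Otherwise (G2) and $H_p\lesssim H+H_q$ give $H_p\lesssim H$, and then $H_q\lesssim\delta H/k$.

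Consequently, for every $s''\ne s$,

$$\sum_{j\in c_s\cup\hat c_s}e_j\lesssim\delta n_0H,\qquad\sum_{j\in\hat c_{s''}\setminus c_s}e_j\lesssim\delta n_0H_\circ.\tag{8}$$

**Errors in $\hat a$ and $\hat b$.** Take $x=1$, and let $\alpha_{ij}$ again be the agreement probability. Put $e_{ij}=h^2(\alpha_{ij},a)$ for pairs inside a seed cluster, and $e_{ij}=h^2(\alpha_{ij},b)$ for the others. Agreement is a function of the vote, so the three observations carry over:

- always $e_{ij}\lesssim H/\delta^2$;
- $e_{ij}=0$ for two regular objects of one cluster;
- for a pair separated by both partitions, $e_{ij}\lesssim H_\circ/\delta^2$, and $e_{ij}\lesssim\delta H_\circ$ if both objects are regular.

There are $\gtrsim nn_0$ pairs of color 4 inside seed clusters, and $O(\delta^3nn_0)$ of them contain an irregular object. There are $\gtrsim n^2$ pairs of color 4 across seed clusters. Of these, $O(\delta^3n^2)$ contain an irregular object, and $O(\delta^3n^2/k)$ lie in one true cluster. Let $\tilde a$ and $\tilde b$ be the averages of $\alpha_{ij}$ over the two sets of pairs. Convexity gives $h^2(\tilde a,a)\lesssim\delta H$ and $h^2(\tilde b,b)\lesssim\delta H_\circ$.

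Given their number $n_1$, the edges used for $\hat a$ are a uniform sample without replacement from the first set. So $\hat a$ has mean $\tilde a$ and variance at most $\tilde a(1-\tilde a)/n_1$. Since $h^2$ is at most the $\chi^2$-divergence, $Eh^2(\hat a,\tilde a)\le1/n_1$. W.h.p. $n_1\gtrsim nn_0t\gtrsim n/H$. The same argument applies to $\hat b$, whose sample size is $\gtrsim n^2t\gtrsim n/H_\circ$. By Markov's inequality, w.h.p.

$$h^2(\hat a,a)\lesssim\delta H,\qquad h^2(\hat b,b)\lesssim\delta H_\circ.\tag{9}$$

**Separation of the hypotheses.** Define $\Delta=t\sum_{j\in[n]}h^2(Q_j,Q_j')$. It equals $D_{\rm cl}$ if $y'=y$, and $D_{\rm map}$ if $s'=s$. In the remaining case,

$$\Delta=n_0t\big(2H'+(k-2)H_q\big),\qquad H'=h^2(\nu_a^y,\nu_b^{y'}).$$

Since $a,b\ge1/m$, the rearrangement inequality gives $H'\ge H$. The triangle inequality then gives $H_q\le H_p\le4H'$. Hence $\Delta\ge\max(D_{\rm cl},D_{\rm map}/4)$ in this case.

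**The test.** Let $J$ be the set of $j$ for which $(i,j)$ has color 5. If $y'=y$, restrict $J$ to $\hat c_s\cup\hat c_{s'}$, since all other factors of the test equal $1$. Define a metric on families of laws by

$$\operatorname{dist}(Q,Q')^2=t\sum_{j\in J}h^2(Q_j,Q_j').$$

The set $J$ contains at least $(1-6\theta)n_0$ members of each relevant seed cluster, so $\operatorname{dist}(Q,Q')^2\ge(1-6\theta)\Delta$. Also $h(\nu_\alpha^y,\nu_{\alpha'}^y)=h(\alpha,\alpha')$. Hence (7)–(9) show that $\operatorname{dist}(\mu,Q)^2$, $\operatorname{dist}(\hat Q,Q)^2$ and $\operatorname{dist}(\hat Q',Q')^2$ are all $O(\delta\Delta)$.

The pairs in $J$ are edges independently with probability $t$. By Markov's inequality and Lemma B.4, the failure probability is at most

$$\prod_{j\in J}\Big(1+t\big(E_{\mu_j}[\phi_{\hat Q_j,\hat Q'_j}]-1\big)\Big)\le\exp\Big(-(1-2\theta)\Big[\operatorname{dist}(\hat Q,\hat Q')^2-\frac2\theta\operatorname{dist}(\mu,\hat Q)^2\Big]\Big).$$

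The bracket is at least $(1-6\theta-O(\sqrt\delta))\Delta\ge(1-7\theta)\Delta$. ∎

### C.6. Proof of Lemma C.5

The number $K_i$ of clean edges of color 5 at $i$ has mean at least $(1-5\theta)d\bar p$. By the choice of $\theta$,

$$\Pr[K_i\le\theta d\bar p]\le\theta^{-\theta d\bar p}E[\theta^{K_i}]\le\exp\big(-(1-6\theta-\theta\log\tfrac1\theta)\,d\bar p\big)=o(1/n).$$

Fix $i,x$ and a false value $z$. Call an edge of color 5 at $i$ *harmful* if it is clean and does not vote for $y$, or if it is corrupted and votes for $z$. We bound the expected number of harmful edges.

- Corrupted edges contribute at most $d/m\le2$.
- Clean edges to irregular objects contribute at most $\delta^3d\bar p$.
- Clean edges to regular objects contribute nothing if the $\pi_s$ coincide, and at most $dq$ otherwise. In the latter case Lemma B.1(b) and (G2) give $q\lesssim H_q+1/m\lesssim\delta\bar p+1/d$.

So the number of harmful edges is a sum of independent indicators with mean $O(\delta d\bar p)$. It reaches $\theta d\bar p/2$ with probability at most $(O(\delta))^{\theta d\bar p/2}\le n^{-2A-2}$. Take a union bound over $i,x,z$. Then w.h.p. each true value gets more than $\theta d\bar p/2$ votes, and each false value gets fewer. ∎

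## D. Proof of the Exact Recovery Conditions

### D.1. Proof of Theorem 3.1

By Lemma C.3 the seed is good w.h.p. The average degree lies in $[d/2,2d]$ w.h.p. If Step 2.1 uses the most frequent vote, it is correct by Lemma C.5.

Otherwise $m\le2d$. Lemma B.1(c) and (4) then give $D_{\rm map}\gtrsim\min(m,\sqrt d)\gtrsim\sqrt m$, and Lemma B.1(e) gives $\log k=O(\log D)$. So $\log(km^2)=o(\Delta_0)$, where $\Delta_0=\max(D,D_{\rm map}/4)$. By Lemma C.4, Step 2.1 errs somewhere with probability at most

$$nkm^2e^{-(1-9\theta)\Delta_0}\le ne^{-(1-10\theta)D}=o(1).$$

In both cases, the probability that some true hypothesis $(s,y)$ for $x=1$ fails to beat some $(s',y)$ is at most $nke^{-(1-9\theta)D}=o(1)$. So Step 2.2 returns the true clusters. Finally $\hat y_i=P_i\pi_s$ for $i\in c_s$, and hence $\hat y_i\circ\hat y_j^{-1}=P_iP_j^T$ inside each cluster. ∎

### D.2. Proof of Theorem 3.2

Here all exponents are formed with $M$ in place of $m$, and we write $D=D^{(M)}$. An observed map then has law $\nu_{a_{ij}}^{P_iP_j^T}$ on $\Gamma$.

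**Lemma D.1.** *Let $Q=\bigotimes Q_j$ and $Q'=\bigotimes Q_j'$ be laws on a finite space that are exchanged by an involution of that space. Put $h_j=h(Q_j,Q_j')$. If $\max_jh_j=o(1)$ and $\sum_j h_j^2\le D$, then*
$$Q[Q'\ge Q]\ge\tfrac12\exp\big(-(1+o(1))D-2\sqrt D\big).$$

*Proof.* Let $\mathcal A=\prod_j(1-h_j^2)$. Under the product law $\sqrt{QQ'}/\mathcal A$, the variable $\zeta=\log(Q'/Q)$ is symmetric and is a sum of independent terms. The inequality $\sqrt{uv}\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$ bounds its variance by $\sum_j8h_j^2/(1-h_j^2)\le16D$. By symmetry and Jensen's inequality,

$$Q[Q'\ge Q]=\mathcal A\,E[e^{-\zeta/2};\,\zeta\ge0]\ge\tfrac12\mathcal A\,Ee^{-|\zeta|/2}\ge\tfrac12\mathcal Ae^{-2\sqrt D}.\qquad∎$$

Start from fixed clusters and $P_i=I_m$ for all $i$. Let $\mathcal U$ contain $w=\lceil n_0/\log^2n\rceil$ objects of each cluster. Then $|\mathcal U|\ge n/\log^2n$ and $Dw/n_0=o(1)$. We put a uniform prior on a set of configurations that differ only on $\mathcal U$. Each cluster has members outside $\mathcal U$, so exact recovery determines the configuration.

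Fix the true configuration. The likelihood ratio of an alternative is the product of an *outer* ratio, from pairs with one end in $\mathcal U$, and an *inner* ratio, from pairs with both ends in $\mathcal U$. We first find many alternatives with outer ratio at least $1$.

*Case $D=D_{\rm map}$.* Fix $g\in\Gamma\setminus\{I_m\}$, and let $P_i$ range over $\{I_m,g\}$ for $i\in\mathcal U$. Consider the alternatives that switch a single $P_i$. Lemma D.1 applies to the outer pairs at $i$: the involution exchanges the values $I_m$ and $g$, and $h_j^2\le D/n_0$. So each outer ratio is at least $1$ with probability at least $n^{-1+\epsilon/2}$, independently over $i$. The number of such alternatives tends to infinity in probability.

*Case $D=D_{\rm cl}$.* Let the cluster labels on $\mathcal U$ range over all assignments with $w$ objects per cluster. For $i\in\mathcal U\cap c_s$ and $s'\neq s$, let $E_{i,s'}$ be the event that moving $i$ to $c_{s'}$ has outer ratio at least $1$. Lemma D.1 applies, with the involution exchanging the observations towards $c_s\setminus\mathcal U$ and $c_{s'}\setminus\mathcal U$. So these events have a common probability $\beta\ge n^{-1+\epsilon/2}$. Events at different objects are independent.

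Let $Y$ count the pairs in $\mathcal U$ with $i\in c_s$, $j\in c_{s'}$ and $s\ne s'$ for which both $E_{i,s'}$ and $E_{j,s}$ occur. Swapping such a pair is an alternative with outer ratio at least $1$. Two pairs that share one object are both counted with probability at most $\beta^3$. Hence

$$EY\ge(|\mathcal U|\beta)^2/4,\qquad\operatorname{Var}Y\le EY+(|\mathcal U|\beta)^3.$$

Since $|\mathcal U|\beta\to\infty$, Chebyshev's inequality gives $Y\to\infty$ in probability.

*The inner ratios.* In both cases, one alternative changes the law of the inner pairs by $h^2\le2Dw/n_0=o(1)$. Its inner ratio $\Lambda$ therefore satisfies $E(\sqrt\Lambda-1)^2=o(1)$, and it is independent of the outer pairs. By Markov's inequality, w.h.p. at least half of the alternatives found above have $\Lambda\ge1/4$.

So the posterior probability of the truth tends to $0$ in probability. For every $z>0$, any estimator succeeds with prior-averaged probability at most $z+\Pr[\text{posterior of the truth}>z]$. This average thus tends to $0$, and some configuration does no better than the average. ∎

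### D.3. Proof of Theorem 3.3

We replace Round by an exhaustive search. Let $\mathcal F$ be a family of $r$-sets that contains the classes. Suppose each $R\in\mathcal F$ has a score $f(R)$, which is a sum of independent terms bounded by $1$ and has variance at most $r^2w$. Suppose also that $Ef(T)=f_0$ for every class $T$, and that

$$Ef(R)\le f_0-g\cdot\#\{\text{unordered pairs in }R\text{ from different classes}\}.$$

By Bernstein's inequality, $|f(R)-Ef(R)|\le\gamma gr^2$ for all $R\in\mathcal F$, except with probability

$$2|\mathcal F|\exp\big(-c\gamma^2r^2g^2/(w+g)\big).\tag{10}$$

Keep the sets with $f(R)\ge f_0-\gamma gr^2$. Every class is kept. Every kept set has at most $2\gamma r^2$ split pairs, so $\sum_T|R\cap T|^2\ge(1-4\gamma)r^2$, and it is $4\gamma$-close to a class. Select then returns an $8\gamma$-accurate partition.

We use this search in three places. In each, $f_0$ is determined by the known parameters, and $\log|\mathcal F|\le r\log(ekm)$.

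**Cells, if the contrast is not weak.** Let $\mathcal F$ consist of the $n_0$-subsets of $V$ that meet each object at most once. Let $f(R)$ count the pairs in $R$ that are matched by an edge of color 1. By (5) we may take $g=\theta t(a-b)$ and $w=ta$. Lemma B.1(a) and (d) give $rg^2/(w+g)\gtrsim\delta D$. We then complete Step 1.2 as before.

**Tracks, if $kH_q>3\delta H_p$.** This includes weak contrast, where $H_q\asymp H_p$. Lemma B.1(b) gives $q>3\delta p/k$. Hence $q\ge\delta\bar p/2$ and $\omega\gtrsim\delta dH_q\gtrsim\delta^2D$. Let $\mathcal F$ consist of the sets that meet each object exactly once, with the same score. We may take $g=\theta tq$ and $w=t\bar a$, so $rg^2/(w+g)\gtrsim\omega$. We then vote as in Step 1.3. In Lemma C.2, $\rho\le2me^{-c\omega}=o_C(1)$, because $D\ge C\log(km)$.

**Clusters, if the contrast is weak.** By Lemma C.2(b), the points $u_j(1)$ form one of the $m$ true tracks, and we take a union bound over which one. Let $\mathcal F$ consist of all $n_0$-subsets of $[n]$. Let $f(R)$ be the sum of $1\{\text{agrees}\}-b$ over the edges of color 3 in $R$. We may take $g=\theta t(a-b)$ and $w=2ta(1-b)\ge g$, so $rg^2/(w+g)\gtrsim D$.

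In each case $rg^2/(w+g)\gtrsim\delta^2C\log(km)$. So (10), even multiplied by $m$, tends to $0$ for large $C$.

Property (G1) follows as in Section C.4. If the tracks were computed, (G2) and (G3) follow from Lemma C.2. If they were not, then $kH_q\le3\delta H_p$ and the contrast is not weak. So the seed is good w.h.p.

Run Step II, using the tests in Step 2.1 for every $m$. By Lemma C.4, it fails with probability at most $o(1)+nkm^2e^{-(1-9\theta)D}=o(1)$. ∎

### D.4. Proof of Corollary 3.4

(i) By Lemma B.1(a), condition (2) gives $D\ge(1+\epsilon)\log n$. It also gives $d\bar p^2\ge d\lambda^2\ge C^2$, which implies (4). For optimality, take $m=2$, $q=0$ and $p\to0$. Then $D\le D_{\rm cl}=(1+o(1))n_0tp^2/4$, so Theorem 3.2 applies at $p=(2-\epsilon)\sqrt{k\log n/(nt)}$. When $k=o(\log n)$, this value of $p$ still exceeds $Ck/\sqrt{nt}$.

(ii) Combine Theorem 3.2 for cyclic shifts with Theorem 3.3, Lemma B.1(a), and the bound $\log(km)\le(A+1)\log n$. ∎
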